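# Minimal Uniform Forecast Horizons for Production Networks with Time-varying Convex Costs

Claude

*Autonomous unpublished manuscript*

We study the infinite horizon planning of one product in an initially empty network of plants and stocking points. Demand is deterministic, backlogging is excluded, and the convex costs may vary arbitrarily over time within given bounds on their marginal values. For a single location, Smith and Zhang (1998) found a forecast horizon that depends only on such bounds and the discount factor. We give a necessary and sufficient condition for a horizon to have this uniform property in any network, with any lead times. We then specialize to instantaneous shipments, time-invariant bounds, and holding costs bounded only from below. With one plant, a finite algorithm finds the minimal uniform horizon or proves that none exists, and in serial and distribution systems an explicit inequality for each pair of locations decides existence. With several plants, deciding existence is NP-hard.

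(*Forecast Horizon*; *Multi-echelon Production Planning*; *Convex Network Flows*)

## 1. Introduction

A firm that makes a product in advance of demand must decide when to make it and where to keep it. Both decisions rest on forecasts, which become less reliable as they reach further ahead. A *forecast horizon* is a period beyond which the data cannot affect the optimality of today's decision (Bès and Sethi 1988). Such a horizon is most useful when it can be stated before any forecast is made. We call it *uniform* if it is valid for all demands and for all convex costs whose marginal values lie within given bounds.

Horizon results for convex production planning go back to Modigliani and Hohn (1955), and were extended by Lee and Orr (1977) and Morton (1978), among others. Chand, Hsu, and Sethi (2002) survey the field. Smith and Zhang (1998) obtained a uniform horizon for one location with time-varying costs. Suppose that the discount factor is $\alpha$, the first unit made in period 1 costs $\delta$, marginal production costs never exceed $\gamma$, and marginal holding costs are at least $\sigma$. They showed that every integer greater than

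$$\log_\alpha \frac{(1-\alpha)\delta+\sigma}{(1-\alpha)\gamma+\sigma} \tag{1}$$

is a forecast horizon. The reason is that no unit can profitably be stored for that long.

Later work in this line kept the single location. Under stochastic demand, Garcia and Smith (2000) established the existence of forecast horizons, and Cheevaprawatdomrong and Smith (2004) gave a closed form for linear costs. Ghate and Smith (2009) gave a closed-form minimum forecast horizon for a convex model with backlogging. For multiperiod network flows, forward algorithms have long been available (Aronson and Chen 1986). Prat et al. (2024) give a necessary and sufficient test for forecast horizons in energy storage, which is applied to a given price forecast. We know of no earlier characterization of uniform horizons for networks.

The storage time of a unit turns out to be the wrong measure in a network. An extra unit stored at one retailer today releases a unit of tomorrow's production. That unit can be stored at a second retailer, which releases a unit on the following day, and so on. Today's decision can thus depend on arbitrarily distant demand even though every unit is sold quickly.

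In this paper, we identify the quantity that replaces storage time. Theorem 1 shows that a horizon is uniform exactly when it is not spanned by a certain kind of path, called a chain, which is defined from the network, the discount factor, and the cost bounds alone. The theorem allows any number of plants, arbitrary shipping links and lead times, and time-varying bounds. It contains (1) as the case of one location. Under a further assumption, (A3) below, we compute the minimal uniform horizon of every one-plant network and show that the same task is NP-hard for several plants. We do not treat backlogging or random demand, and minimality always refers to the whole class of instances within the bounds.

Section 2 states the model. Section 3 characterizes the uniform forecast horizons, and §4 computes them.

## 2. Problem Formulation

There are locations $i=1,\dots,m$, an outside source $0$, and finitely many activities, each with a nonnegative integer lead time. A *production* activity moves the product from $0$ to a location with lead time zero. We refer to each such activity as a *plant*. A *shipment* moves the product between two different locations, and *storage* keeps it at one location with lead time one. Shipments and storage are together called *transfers*.

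The time-expanded network $G$ consists of the source and the nodes $(i,t)$, $t=1,2,\dots$. An activity from $i$ to $j$ with lead time $\tau$ gives, in each period $t$, an arc from $(i,t)$ to $(j,t+\tau)$. Production arcs start at $0$. Nodes that cannot be reached from $0$ are deleted.

Constants and functions:

- $t(u)$, $t(e)$ = the period of node $u$, and the period in which arc $e$ starts
- $\tau_e$ = the lead time of arc $e$
- $D_u$ = the demand at node $u\ne0$ (a nonnegative integer)
- $\alpha$ = the discount factor ($0<\alpha<1$)
- $c_e(x)$ = the finite cost of $x$ units on arc $e$, with $c_e(0)=0$
- $\Delta c_e(x)=c_e(x)-c_e(x-1)$ = the cost of the $x$th unit

Decision variables:

- $x_e$ = the flow on arc $e$ (a nonnegative integer)

The network starts empty. The problem is

$$(Q)\quad \text{Minimize: } C(x)=\sum_e \alpha^{t(e)-1}c_e(x_e)$$

$$\text{subject to: } \sum_{e\text{ into }u}x_e-\sum_{e\text{ out of }u}x_e=D_u \quad\text{for all } u\neq 0.$$

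We fix $G$, $\alpha$, and bounds $0\le\delta_e\le\gamma_e\le\infty$ with $\delta_e$ finite. We require $\delta_e>0$ when $\tau_e=0$, and $\delta_e<\gamma_e$ on production arcs. An instance, meaning a choice of costs and demands, is *admissible* if it satisfies the following.

**A0.** *Each $c_e$ is convex, that is, $\Delta c_e$ is nondecreasing.*

**A1.** *Some feasible plan has finite cost.*

**A2.** *For all $e$ and $x\ge1$, $\delta_e\le\Delta c_e(x)\le\gamma_e$. Both inequalities are strict on production arcs.*

The strictness in (A2) allows an exact result in the presence of ties. Production costs that attain their bounds are covered by widening the bounds slightly.

## 3. Existence of Forecast Horizons

We first describe how a finite horizon optimum responds to one more unit of demand. We then pass to the infinite horizon and prove the characterization.

### 3.1. The N-Horizon Problem

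Let $G(N)$ be the subnetwork induced by $0$ and the nodes of periods $1,\dots,N$. Let $(Q(N))$ be the problem restricted to $G(N)$, and extend its solutions by zero to all other arcs. No arc goes back in time, so every node of $G(N)$ is reachable within $G(N)$ and $(Q(N))$ is feasible.

For $1\le n\le N$, we call $N$ a *uniform forecast horizon for period $n$* if, in every admissible instance, every optimal solution of $(Q(N))$ agrees with some optimal solution of $(Q)$ on all arcs with $t(e)\le n$. Let $N_n^*$ be the least such $N$, with $N_n^*=\infty$ if there is none.

Given prices $\pi_u$ on the nodes of $G(M)$, with $\pi_0=0$, define the *margin* of an arc $e$ from $u$ to $v$ by

$$r_e=\alpha^{\tau_e}\pi_v-\pi_u .$$

A transfer arc is *usable* if $r_e\ge\delta_e$, and a production arc is usable if $r_e>\delta_e$. The prices are *consistent* if

- (P1) $r_e\le\gamma_e$ on every arc, with strict inequality on production arcs;
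- (P2) every node is reachable from $0$ by a directed path of usable arcs.

Every feasible solution $y$ of $(Q(M))$ satisfies

$$C(y)=\sum_e\alpha^{t(e)-1}\,[c_e(y_e)-r_ey_e]+\sum_{u\ne0}\alpha^{t(u)-1}\pi_uD_u. \tag{2}$$

Hence a feasible solution that minimizes every bracket is optimal. If such a solution exists, then every optimal solution minimizes every bracket.

Unless it is called directed, a *path* may traverse arcs in either direction. A path never repeats a node. *Pushing* a unit along a path adds one to the flow on its forward arcs and subtracts one on its backward arcs.

The next lemma is the standard shortest path step for convex flows (Ahuja, Magnanti, and Orlin 1993), stated together with the properties of the prices that we need. It is a network form of the lemma of Veinott (1964) used by Smith and Zhang; see also Granot and Veinott (1985).

**LEMMA 1.** *Assume (A0) and (A2). Let $x$ be optimal for $(Q(M))$ and let $v\neq0$ be a node of $G(M)$. There are consistent prices and a path of usable arcs from $0$ to $v$ such that pushing a unit along the path gives an optimal solution when $D_v$ is raised by one.*

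**PROOF.** Give each arc $e$ the length $\alpha^{t(e)-1}\Delta c_e(x_e+1)$. If $x_e>0$, add a reverse arc of length $-\alpha^{t(e)-1}\Delta c_e(x_e)$. An arc and its own reverse have nonnegative total length by convexity. Any other simple directed cycle of negative length would improve $x$. Shortest distances from $0$ therefore exist. Writing the distance to $u$ as $\alpha^{t(u)-1}\pi_u$, we have

$$\Delta c_e(x_e)\le r_e\le\Delta c_e(x_e+1), \tag{3}$$

where the left inequality is omitted if $x_e=0$.

By (A2), condition (P1) holds and every arc with positive flow is usable. An arc traversed forward by a shortest path has $r_e=\Delta c_e(x_e+1)$, and one traversed backward has $r_e=\Delta c_e(x_e)$. All these arcs are usable. By convexity, (3) still holds after a unit is pushed along a shortest path to $v$. The new flow thus minimizes every bracket in (2) and is optimal.

To verify (P2), let $W$ be the set of nodes reachable from $0$ by directed usable paths. No flow passes from $W$ to its complement. Since demands are nonnegative, no flow passes from the complement to $W$ either. A shortest path can therefore leave $W$ neither by a forward arc nor by a reverse arc. Hence $W$ contains every node. □

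### 3.2. Limits of N-Horizon Solutions

Every feasible plan $y$ of $(Q)$ has a *truncation*, by which we mean a feasible solution $\hat y\le y$ of $(Q(M))$. Indeed, the restriction of $y$ to $G(M)$ has net inflow at least $D_u$ at each node $u\ne0$. Decompose it into unit directed paths from $0$ and cycles, and delete the surplus paths. Costs are nondecreasing, so $C(\hat y)\le C(y)$, with strict inequality if any production has been removed.

A bound on total cost also bounds each flow. If $\tau_e=0$, this follows from $\delta_e>0$. If $\tau_e>0$, the flow on $e$ is at most the total production in periods $1,\dots,t(e)$. In particular, each $(Q(M))$ has an optimal solution.

**LEMMA 2.** *In an admissible instance, let $x^M$ be optimal for $(Q(M))$ for all large $M$. Then some subsequence of $x^M$ converges coordinatewise to an optimal solution of $(Q)$.*

**PROOF.** By truncation, $C(x^M)\le C(y)$ for every feasible plan $y$ of $(Q)$. By (A1), each coordinate of $x^M$ is therefore bounded in $M$. Choose a diagonal subsequence on which each coordinate is eventually constant. Its limit $x$ is feasible, because each constraint has finitely many terms. Fatou's lemma gives $C(x)\le C(y)$ for every feasible $y$. □

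### 3.3. A Necessary and Sufficient Condition

An *$(n,N)$-chain* consists of consistent prices on some $G(M)$, $M>N$, and a path of usable transfer arcs that joins a node of period at most $n$ to a node of period greater than $N$. We may stop the path at its first node after period $N$, so $M$ need not exceed $N$ by more than the longest lead time. Neither demands nor cost functions enter this definition.

**THEOREM 1.** *For $1\le n\le N$, the horizon $N$ is a uniform forecast horizon for period $n$ if and only if there is no $(n,N)$-chain. More precisely:*

*(a) Suppose there is no such chain. Then, in every admissible instance, every optimal solution of $(Q(N))$ agrees through period $n$ with an optimal solution of $(Q(M))$ for each $M>N$, and with an optimal solution of $(Q)$.*

*(b) Suppose there is such a chain. Then there are two admissible instances, differing only in one unit of demand after period $N$, such that no optimal plan of one agrees through period $n$ with an optimal plan of the other.*

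**PROOF.** (a) Let $x$ be optimal for $(Q(N))$ and let $M>N$. First set all demands after period $N$ to zero. No feasible solution of $(Q(M))$ then sends flow into the set of nodes after period $N$, so $x$ is optimal for this version of $(Q(M))$.

Now restore the later demands one unit at a time, using Lemma 1. Each path starts with a production arc, continues with usable transfer arcs, and ends after period $N$. If it contained an arc with $t(e)\le n$, it would visit a node of period at most $n$ and so yield an $(n,N)$-chain. Thus the flows through period $n$ never change. We obtain an optimal solution $x^M$ of $(Q(M))$ that agrees with $x$ through period $n$. Lemma 2 gives the same conclusion for $(Q)$.

(b) Let the chain have prices $\pi$ on $G(M)$ and path $R$ from $u$ to $v$, where $t(u)\le n$ and $t(v)>N$.

We first construct the demands. For each arc $e$ of $R$, send one unit from $0$ to the tail of $e$ along a directed usable path, and then across $e$. Let $x$ be the sum of these flows and $D$ its vector of net inflows. Then $D\ge0$, and $x_e\ge1$ on $R$.

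Obtain $x'$ from $x$ by pushing one unit along a directed usable path from $0$ to $u$ and then along $R$. The flow $x'$ is nonnegative. It meets the demand $D'$ obtained from $D$ by adding one unit at $v$. Both flows vanish on arcs that are not usable. They agree on every production arc except the first arc $f$ of the path to $u$. For that arc, $t(f)\le n$ and $x'_f=x_f+1$.

Next choose the costs on $G(M)$ as follows.

- A transfer arc $e$ has linear cost with slope $\max\{\delta_e,r_e\}$.
- The arc $f$ has linear cost with slope $r_f$.
- On any other production arc $e$, the first $x_e$ units have a common unit cost in $(\delta_e,r_e)$. All further units have a common unit cost in $(\max\{\delta_e,r_e\},\gamma_e)$.

The first interval is needed only if $x_e>0$, and it is then nonempty because $e$ is usable. The second is nonempty by (P1). Outside $G(M)$, take zero demands and any linear costs satisfying (A2). The instances with demands $D$ and $D'$ are both admissible.

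Both $x$ and $x'$ minimize every bracket in (2), so they solve their respective problems $(Q(M))$. On each production arc other than $f$, the minimizer is unique. Total production equals total demand, so every optimal solution of $(Q(M))$ has flow $x_f$ on $f$ under $D$, and flow $x_f+1$ under $D'$.

The same is true of $(Q)$. Since later demands vanish, an optimal plan of $(Q)$ costs no more than the optimum of $(Q(M))$. Its truncation is therefore optimal for $(Q(M))$ and removes no production. This proves (b). The two instances have the same problem $(Q(N))$, so $N$ is not a uniform forecast horizon for period $n$. □

Part (b) applies to every planning method. If $N<N_n^*$, no rule that sees only $N$ periods of demand can always make the first $n$ decisions optimally, even if it knows all future costs.

When all $N_n^*$ are finite, part (a) justifies a rolling procedure. In period $n$, fix the earlier decisions, solve $(Q(N_n^*))$ subject to them, and implement the decisions of period $n$. The numbers $N_n^*$ are nondecreasing, so induction and part (a) show that each constrained solution is optimal for $(Q(N_n^*))$ itself. Every initial segment of the resulting plan then belongs to an optimal plan of $(Q)$. Its cost is at most the optimal value, and so the whole plan is optimal.

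To recover (1), take one location. Let production have lower bound $\delta$ in period 1 and upper bound $\gamma$ in all periods, and let storage have bounds $\sigma$ and $\infty$. A $(1,N)$-chain amounts to prices with $\pi_1>\delta$, $\alpha\pi_{t+1}\ge\pi_t+\sigma$ for $t\le N$, and $\pi_{N+1}<\gamma$. These exist exactly when

$$\delta+\sigma(1-\alpha^N)/(1-\alpha)<\alpha^N\gamma .$$

Thus $N_1^*$ is (1) rounded up. Widening the production bounds slightly gives the least integer greater than (1), which is the horizon of Smith and Zhang. Their initial inventory can be netted against the earliest demands, which only shifts the holding cost functions.

## 4. Computing Minimal Forecast Horizons

A chain may move backward as well as forward in time, which makes the search for one difficult. We now reduce it to a forward computation. Throughout this section we assume the following.

**A3.** *Shipments have zero lead time, and every location can be reached from $0$ by production and shipments. Each production or shipping activity $a$ has finite bounds $\delta_a,\gamma_a$, the same in all periods. Each location $i$ has one storage activity, with bounds $\sigma_i\ge0$ and $\infty$ in all periods.*

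The cost functions themselves may still vary freely over time.

### 4.1. Reduction to Spot Prices

Assign a unit cost $\theta_a\in[\delta_a,\gamma_a]$ to each production and shipping activity. Let $p_i(\theta)$ be the shortest distance from $0$ to $i$ using these activities, and let $\Pi$ be the set of all such *spot price* vectors $p(\theta)$. Its least element $L$ arises when all costs are at their lower bounds, and its greatest element $U$ when all are at their upper bounds.

A *relay of length $K\ge0$* consists of vectors $p^1,\dots,p^{K+1}\in\Pi$ and locations $i_1,\dots,i_K$, called *carriers*, such that

$$\alpha\,p^{t+1}_{i_t}>p^t_{i_t}+\sigma_{i_t},\qquad t=1,\dots,K. \tag{4}$$

In each period of a relay, some location gains by buying one period early. Let $H$ be the least positive integer for which there is no relay of length $H$. Set $H=\infty$ if relays of all lengths exist.

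**THEOREM 2.** *Under (A3), $N_n^*\le n-1+H$ for every $n$. If there is one plant, equality holds.*

**PROOF.** We first turn an $(n,N)$-chain, with prices $\pi$ on $G(N+1)$, into a relay of length $N-n+1$.

Only finitely many strict inequalities are involved. We can therefore move both bounds of every plant slightly inward, so that every margin is still at most its upper bound and every usable arc still has margin at least its lower bound. Primes will denote objects defined by the narrowed bounds. Prices do not fall along a usable storage arc with a positive price at its tail. Induction along the paths in (P2) thus gives $\pi_{(j,t)}\ge L'_j$ for all $j$ and $t$.

We claim that, for $n\le t\le N+1$ and every $j$, there are vectors $p^n,\dots,p^t\in\Pi'$ that satisfy (4) with weak inequalities for some carriers and have $p^t_j\le\pi_{(j,t)}$. For $t=n$, take $L'$.

Suppose the claim holds for some $t\le N$, and fix $j$. Let $\theta_a$ be the larger of $\delta'_a$ and the margin of activity $a$ in period $t+1$. Then $p(\theta)\in\Pi'$. Summing margins along paths gives $p_k(\theta)\ge\pi_{(k,t+1)}$ for all $k$. Take a directed usable path from $0$ to $(j,t+1)$, and let $R$ be its final part, consisting of the arcs that start in period $t+1$. On $R$, the costs $\theta_a$ equal the margins. There are two cases.

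*Case 1: $R$ starts at $0$.* Then $p_j(\theta)=\pi_{(j,t+1)}$. The chain contains a storage arc from period $t$ to period $t+1$, say at location $i$. Hence

$$\alpha p_i(\theta)\ge\alpha\pi_{(i,t+1)}\ge\pi_{(i,t)}+\sigma_i .$$

Append $p(\theta)$ to the sequence that the claim provides for $(i,t)$.

*Case 2: $R$, which may be empty, starts at a node $(k,t+1)$ entered by a usable storage arc.* We have $L'_k\le\pi_{(k,t+1)}\le p_k(\theta)$. By continuity, some $\tilde\theta$ on the segment from $(\delta'_a)$ to $\theta$ satisfies $p_k(\tilde\theta)=\pi_{(k,t+1)}$. Then

$$p_j(\tilde\theta)\le\pi_{(k,t+1)}+\sum_{a\in R}\theta_a=\pi_{(j,t+1)},\qquad \alpha p_k(\tilde\theta)\ge\pi_{(k,t)}+\sigma_k .$$

Append $p(\tilde\theta)$ to the sequence for $(k,t)$. This proves the claim.

Take a sequence that ends at $N+1$, and add $\eta(2/\alpha)^t$ to every production cost defining $p^t$. This raises every coordinate of $p^t$ by that amount and makes (4) strict. For small $\eta>0$ the vectors lie in $\Pi$. We have obtained the relay, and Theorem 1 gives $N_n^*\le n-1+H$.

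Conversely, suppose there is one plant and a relay of length $N-n+1$. Since (4) is strict, we may assume that the production costs defining its vectors lie strictly between their bounds. Use these vectors as prices in periods $n,\dots,N+1$, and repeat the first one in earlier periods. Condition (P1) holds, since storage has no upper bound. In each period the arcs of a shortest path tree are usable, which gives (P2). With one plant, that tree remains connected when $0$ is removed. By (4), usable storage arcs join the trees of periods $n,\dots,N+1$. Hence there is an $(n,N)$-chain. □

### 4.2. A Finite Algorithm

Let $g(k,i)$ be the shortest distance from $k$ to $i$ when all production and shipping costs are at their upper bounds, with $g(k,i)=\infty$ if there is no route. For $z\le U_i$, consider the equations

$$q_0=0,\qquad q_k=\max\Big\{z-g(k,i),\ \min_{a:\,l\to k}(q_l+\delta_a)\Big\},\quad k=1,\dots,m, \tag{5}$$

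where $a$ ranges over production and shipping activities. The update $\ell\mapsto\max\{z-g(k,i),\ell+\delta_a\}$ is nondecreasing and exceeds $\ell$. Dijkstra's method therefore solves (5), and it returns for $q_k$ the least value obtained by composing these updates along a directed path from $0$ to $k$ (see Knuth 1977). Denote the solution by $q^i(z)$.

**LEMMA 3.** *For $z\le U_i$, the vector $q^i(z)$ is the least element of $\{p\in\Pi:p_i\ge z\}$. Each of its coordinates is a continuous function of $z$ with finitely many linear pieces, each of slope $0$ or $1$.*

**PROOF.** Write $q=q^i(z)$. If $p=p(\theta)$ has $p_i\ge z$, then $p_k\ge z-g(k,i)$ for all $k$. Induction along a shortest path tree for $\theta$ gives $p\ge q$.

Conversely, $q_l\ge z-g(l,i)$ for all $l$, including $l=0$ because $z\le U_i$. In particular, $q_i\ge z$. For an activity $a$ from $l$ to $k$ we have $g(l,i)\le\gamma_a+g(k,i)$, so (5) gives $q_k\le q_l+\gamma_a$. The costs $\theta_a=\max\{\delta_a,q_k-q_l\}$ thus lie within their bounds, and $p(\theta)\ge q$. An activity attaining the minimum in (5) has $\theta_a=q_k-q_l>0$. Tracing such activities backward from any location leads to $0$, so $p(\theta)=q$.

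Finally, $q_k$ is a minimum over finitely many paths, and each path contributes the maximum of a constant and finitely many terms of the form $z+\text{constant}$. □

The algorithm starts from $\lambda^1=L$. For $t=1,2,\dots$ it computes

$$J_t=\{i:\lambda_i^t+\sigma_i<\alpha U_i\},\qquad \lambda_j^{t+1}=\min_{i\in J_t}\,q^i_j\!\left(\frac{\lambda_i^t+\sigma_i}{\alpha}\right). \tag{6}$$

It stops as soon as $J_t$ is empty or $\lambda^{t+1}=\lambda^t$.

**THEOREM 3.** *Under (A3), the algorithm stops after finitely many steps. If it stops with $J_t$ empty, then $H=t$. Otherwise $H=\infty$.*

**PROOF.** We show by induction that $\lambda_j^t$ is the infimum of $p_j^t$ over relays of length $t-1$. This is clear for $t=1$. Given the statement for $t$, a relay of length $t$ with last carrier $i$ and last vector $p\in\Pi$ exists exactly when $p_i>(\lambda_i^t+\sigma_i)/\alpha$. Such a vector exists exactly when $i\in J_t$. By Lemma 3, the infimum of $p_j$ over these vectors is the corresponding term of (6). This completes the induction. It also shows that $H=t$ if $J_t$ is empty, and that relays of all lengths exist if the recursion repeats.

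Suppose the algorithm never stops. Deleting the first vector of a relay leaves a relay, so $\lambda^t$ is nondecreasing. It converges to some $\lambda^\infty\le U$. For large $t$, the set $J_t$ is constant, and each argument in (6) stays on one linear piece that contains its limit. Also, for large $t$, only terms that are minimal in the limit can attain the minimum in (6).

Put $d^t=\lambda^\infty-\lambda^t$, which is nonzero since the algorithm does not stop. For large $t$, each coordinate of $d^{t+1}$ is either $0$ or $d_i^t/\alpha$ for some $i$. The smallest positive coordinate of $d^t$ therefore grows by a factor of at least $1/\alpha$ at each step. This contradicts $d^t\to0$. □

With one plant, we can thus decide whether a given $N$ is a uniform forecast horizon for period 1 by at most $mN$ runs of Dijkstra's method on the one-period network.

### 4.3. Serial and Distribution Systems

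Suppose there is one plant, and that the production and shipping activities form a tree directed away from $0$. Let $w_{ij}$ be the sum of $\gamma_a-\delta_a$ over the activities common to the routes from $0$ to $i$ and from $0$ to $j$. Both routes contain the plant, so $w_{ij}>0$. Define

$$b_i=U_i-(L_i+\sigma_i)/\alpha,\qquad b=\max_i b_i .$$

The number $b_i$ is the most that location $i$ can gain by buying a unit one period early. If $b\le0$, then $J_1$ is empty and $N_1^*=1$. Otherwise let

$$\rho=\min\Big\{w_{ij}-\frac{b_i+\alpha b_j}{1+\alpha}\ :\ 0<b_i\le b_j\Big\},$$

where $i=j$ is allowed.

**THEOREM 4.** *In a one-plant tree satisfying (A3) with $b>0$, a uniform forecast horizon exists if and only if $\rho>0$. In that case $N_1^*\le1+\lceil b/\rho\rceil$.*

**PROOF.** By Theorem 2, $N_1^*=H$. To minimize $p_j$ subject to $p_i\ge z$, put the activities that lie only on the route to $i$ at their upper bounds, and those only on the route to $j$ at their lower bounds. Then raise the common part as far as necessary. This gives

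$$q^i_j(z)=L_j+(w_{ij}-U_i+z)^+. \tag{7}$$

Suppose $\rho\le0$. Let the pair $i,j$ attain the minimum, and put $s=(w_{ij}-b_i)^+$. Then

$$b_j-s/\alpha\ge w_{ij}>0. \tag{8}$$

Indeed, if $s=0$ this follows from $b_j\ge b_i\ge w_{ij}$, and if $s>0$ it is a rearrangement of $\rho\le0$.

Assume $\lambda_i^t=L_i$, as is true for $t=1$. Then $i\in J_t$, and (7) gives $\lambda_j^{t+1}\le L_j+s$. By (8),

$$U_j-(\lambda_j^{t+1}+\sigma_j)/\alpha\ge w_{ij}>0.$$

Hence $j\in J_{t+1}$, and (7) gives $\lambda_i^{t+2}=L_i$. The sets $J_t$ are never empty, so $H=\infty$.

Now suppose $\rho>0$, and take a relay of length $K\ge1$. For $t\le K$, put

$$\xi_t=p^t_{i_t}-L_{i_t}\ge0,\qquad \beta_t=b_{i_t},\qquad \mu_t=\min\{\beta_1,\dots,\beta_t\}.$$

Inequality (4) reads $p^{t+1}_{i_t}>U_{i_t}-\beta_t+\xi_t/\alpha$. It follows that $\xi_t<\alpha\beta_t$, so $\beta_t>0$. For $t<K$, equation (7) gives

$$\xi_{t+1}\ge w_{i_ti_{t+1}}-\beta_t+\xi_t/\alpha .$$

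Since $\min\{\beta_t,\beta_{t+1}\}\ge\mu_{t+1}$, the definition of $\rho$ gives

$$(1+\alpha)w_{i_ti_{t+1}}\ge(1+\alpha)\rho+\alpha(\beta_t+\beta_{t+1})+(1-\alpha)\mu_{t+1}.$$

In terms of $\phi_t=(1+\alpha)\xi_t-\alpha(\beta_t-\mu_t)$, these two inequalities combine to

$$\phi_{t+1}-\mu_{t+1}\ge\phi_t/\alpha-\mu_t+(1+\alpha)\rho. \tag{9}$$

Every $\phi_t$ is nonnegative. If $\mu_t=\beta_t$, this is immediate. Otherwise $\mu_t=\mu_{t-1}$, and it follows from (9) by induction. Consequently $\phi_t-\mu_t$ increases by at least $(1+\alpha)\rho$ at each step.

At the start, $\phi_1-\mu_1\ge-b$. At the end, $\xi_K<\alpha\beta_K$ gives $\phi_K-\mu_K<\alpha^2b$. Therefore

$$(K-1)(1+\alpha)\rho<(1+\alpha^2)b\le(1+\alpha)b,$$

and $K\le\lceil b/\rho\rceil$. □

### 4.4. Networks with Several Plants

Theorem 1 remains exact when there are several plants, but its condition becomes hard to test. A path in a directed graph is *antidirected* if its arcs are alternately forward and backward. Deciding whether two given vertices are joined by an antidirected path is NP-complete (Bang-Jensen et al. 2017, Theorem 2.2, with a proof credited there to A. Yeo).

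**THEOREM 5.** *For networks satisfying (A3) with an unrestricted number of plants, it is NP-hard to distinguish $N_1^*\le14$ from $N_1^*=\infty$. This holds even when $\alpha=0.9$ and all finite bounds are integers between $0$ and $4$.*

**PROOF.** Take a directed graph with distinct vertices $k$ and $l$. Make each vertex a location that has a plant with bounds $1$ and $4$. Make each arc a shipment with bounds $2$ and $3$. Set $\sigma_k=\sigma_l=0$, and $\sigma_i=4$ elsewhere.

By (P1) and (P2), consistent prices at nodes other than $0$ lie in $(1,4)$. Storage is therefore usable only at $k$ and $l$. Moreover, every path of usable shipments is antidirected, since two consecutive arcs in the same direction would require a price difference of at least $4$.

Suppose no antidirected path joins $k$ and $l$. Successive storage arcs on a chain are linked by a path of shipments within one period, so they must all be at the same location. A $(1,N)$-chain then contains the storage arcs of periods $1,\dots,N$ at that location. This forces $4(0.9)^N>1$, that is, $N\le13$. By Theorem 1, $N_1^*\le14$.

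Suppose instead that an antidirected path joins $k$ and $l$. In every period, give the price $3.4$ to the heads of its arcs and $1.1$ to all other vertices. Then raise the price of $k$ in odd periods and of $l$ in even periods, from $1.1$ to $1.3$ or from $3.4$ to $3.9$ as the case may be. All these prices lie in $(1,4)$ and all shipping margins are at most $2.8$, so the prices are consistent.

The arcs of the path have margin at least $2.1$ and are usable. Since $0.9(1.3)>1.1$ and $0.9(3.9)>3.4$, storage is usable at $l$ from each odd period and at $k$ from each even period. Traversing the path back and forth, once per period, gives a $(1,N)$-chain for every $N$. Hence $N_1^*=\infty$. □

### 4.5. A Closed-Form Horizon

We return to one plant, with production bounds $\delta$ and $\gamma$, and allow any shipping network. The cheapest unit cost of delivery from the plant to location $i$ ranges from $L_i-\delta$ to $U_i-\gamma$. Define the effective holding cost

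$$\hat\sigma=\min_i\{\sigma_i+(L_i-\delta)-\alpha(U_i-\gamma)\}.$$

**COROLLARY 1.** *Assume (A3) and one plant. If $(1-\alpha)\delta+\hat\sigma>0$, then*

$$N_1^*\le\left\lceil\log_\alpha\frac{(1-\alpha)\delta+\hat\sigma}{(1-\alpha)\gamma+\hat\sigma}\right\rceil. \tag{10}$$

*Equality holds in either of the following cases:*

*(i) every shipment has $\delta_a=\gamma_a$;*

*(ii) the minimum defining $\hat\sigma$ is attained at two locations other than that of the plant, each of which has only one incoming shipment, coming directly from the plant's location.*

*In case (ii), $N_1^*=\infty$ if $(1-\alpha)\delta+\hat\sigma\le0$.*

**PROOF.** Let $z_t\in[\delta,\gamma]$ be the production cost defining the $t$th vector of a relay. Then (4) implies $\alpha z_{t+1}>z_t+\hat\sigma$.

In cases (i) and (ii), every sequence in $[\delta,\gamma]$ with this property comes from a relay. In case (i), use one minimizing location as the carrier throughout. In case (ii), alternate between the two locations. In period $t$, put the shipment to $i_t$ at its lower bound and the shipment to $i_{t-1}$ at its upper bound.

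Let $F(z)=(1-\alpha)z+\hat\sigma$. The inequality becomes $\alpha F(z_{t+1})>F(z_t)$. If $F(\delta)\ge0$, it can be maintained for $K\ge1$ steps within $[\delta,\gamma]$ exactly when $\alpha^KF(\gamma)>F(\delta)$. If $F(\delta)<0$, the constant sequence $z_t=\delta$ satisfies it. All assertions now follow from Theorem 2. □

As an illustration, take a plant that supplies two retailers directly, with daily periods and $\alpha=1/(1+0.1/365)$. Let $\delta=1$ and $\gamma=2$, and let $\sigma_i=0.05$ at all three locations. Let the marginal shipping cost to each retailer lie between $0.1$ and $0.1+\omega$. Corollary 1 gives the exact values in Table 1.

**Table 1. The Minimal Uniform Forecast Horizon in Days for One Plant and Two Retailers**

| $\omega$ | 0 | 0.02 | 0.04 | 0.05 | 0.051 |
|---|---|---|---|---|---|
| $N_1^*$ | 20 | 33 | 96 | 2285 | $\infty$ |

With a fixed shipping rate, the horizon is the 20 days that Smith and Zhang report for one location with the same parameters. In none of the five cases can a unit profitably be stored for more than 21 days. Yet no uniform horizon exists once the marginal shipping cost can vary by slightly more than one day's holding cost.

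## References

Ahuja, R. K., T. L. Magnanti, J. B. Orlin. 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, Englewood Cliffs, NJ.

Aronson, J. E., B. D. Chen. 1986. A forward network simplex algorithm for solving multiperiod network flow problems. *Naval Res. Logist. Quart.* **33** 445–467.

Bang-Jensen, J., S. Bessy, B. Jackson, M. Kriesell. 2017. Antistrong digraphs. *J. Combin. Theory Ser. B* **122** 68–90. arXiv:1605.07832.

Bès, C., S. Sethi. 1988. Concepts of forecast and decision horizons: Applications to dynamic stochastic optimization problems. *Math. Oper. Res.* **13** 295–310.

Chand, S., V. N. Hsu, S. Sethi. 2002. Forecast, solution, and rolling horizons in operations management problems: A classified bibliography. *Manufacturing Service Oper. Management* **4** 25–43.

Cheevaprawatdomrong, T., R. L. Smith. 2004. Infinite horizon production scheduling in time-varying systems under stochastic demand. *Oper. Res.* **52** 105–115.

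Garcia, A., R. L. Smith. 2000. Solving nonstationary infinite horizon stochastic production planning problems. *Oper. Res. Lett.* **27** 135–141.

Ghate, A., R. L. Smith. 2009. Optimal backlogging over an infinite horizon under time-varying convex production and inventory costs. *Manufacturing Service Oper. Management* **11** 362–368.

Granot, F., A. F. Veinott, Jr. 1985. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* **10** 471–497.

Knuth, D. E. 1977. A generalization of Dijkstra's algorithm. *Inform. Process. Lett.* **6** 1–5.

Lee, D. R., D. Orr. 1977. Further results on planning horizons in the production smoothing problem. *Management Sci.* **23** 490–498.

Modigliani, F., F. E. Hohn. 1955. Production planning over time and the nature of the expectation and planning horizon. *Econometrica* **23** 46–66.

Morton, T. E. 1978. Universal planning horizons for generalized convex production scheduling. *Oper. Res.* **26** 1046–1058.

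Prat, E., R. M. Lusby, J. M. Morales, S. Pineda, P. Pinson. 2024. How long is long enough? Finite-horizon approximation of energy storage scheduling problems. arXiv:2411.17463.

Smith, R. L., R. Q. Zhang. 1998. Infinite horizon production planning in time-varying systems with convex production and inventory costs. *Management Sci.* **44** 1313–1320.

Veinott, A. F., Jr. 1964. Production planning with convex costs: A parametric study. *Management Sci.* **10** 441–460.
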